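# A Dynamic Switching Method for Multi-stage Stochastic Optimization without Multiplier Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $T$-stage stochastic programs with convex stage costs and linear linking constraints. The accelerated dynamic stochastic primal–dual method (A-DSPD) solves them with $O(1/\epsilon^{2T-2})$ scenarios, provided that the Lagrange multipliers are bounded over all scenarios and all predecessor decisions. We ask what it costs to replace this hypothesis by the classical one, that a single strictly feasible policy exists. The multipliers may then be unbounded at every stage, and the usual penalty argument doubles the exponent. We show that the true cost is one factor $1/\epsilon$ in total. Under relatively complete recourse, a dynamic switching method with random budgets (DSR) finds an exactly feasible $\epsilon$-solution from $\widetilde O(1/\epsilon^{2T-1})$ scenarios, in any dimension and with memory linear in $T$. Without any recourse assumption, it makes $\epsilon$-optimal decisions that satisfy all constraints exactly with probability at least $1-\delta$, for $\delta\le\epsilon$. It then uses $\widetilde O(\delta^{-1}(\kappa\epsilon)^{-(2T-2)})$ scenarios, where $\kappa$ is the margin of the strictly feasible policy. Lower bounds valid for all algorithms show that, for fixed $T$, both results are optimal up to logarithmic factors.

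## 1 Introduction

This paper concerns the $T$-stage stochastic program

$$
\min_{\substack{x_1\in X_1\\ A_1x_1\le b_1}} f_1(x_1,c_1)+\mathbb E_{\xi_2\mid\xi_{[1]}}\Bigg[\min_{\substack{x_2\in X_2\\ A_2x_2+B_2x_1\le b_2}} f_2(x_2,c_2)+\cdots+\mathbb E_{\xi_T\mid\xi_{[T-1]}}\bigg[\min_{\substack{x_T\in X_T\\ A_Tx_T+B_Tx_{T-1}\le b_T}} f_T(x_T,c_T)\bigg]\Bigg],
\tag{1.1}
$$

where $T\ge2$, the sets $X_t$ are compact and convex, and each $f_t(\cdot,c_t)$ is convex. The data of stage $t$ are $\xi_t=(A_t,B_t,b_t,c_t)$, with $\xi_1$ deterministic and $B_1=0$. They may depend arbitrarily on the history $\xi_{[t-1]}=(\xi_1,\dots,\xi_{t-1})$. An algorithm learns about the process by drawing $\xi_t$ conditionally on a history, and each draw counts as one scenario.

The classical approach to (1.1) solves it on a sampled tree. Shapiro [17] bounded the tree size that suffices, and Reaiche [14] gave a comparable lower bound for that method. Lan and Zhou [5] obtained dimension-free bounds by nesting one stochastic approximation loop per stage. Zhang and Jaillet [19] developed an online mirror descent method for models whose stages are coupled through the objective.

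Recently, Zhou, Guo, Sun, and Deng [20] proposed A-DSPD, a nested method that needs only gradients of the stage costs. It uses $O(\epsilon^{-(2T-2)})$ scenarios and $O(\epsilon^{-(2T-1)})$ updates. Their analysis isolates the hypothesis on which the nesting rests: optimal multipliers must be bounded uniformly over scenarios and predecessor decisions [20, Assumption 3.1(iv)]. They derive it from a uniform Slater condition, which asks for a fixed feasibility margin after *every* predecessor decision [20, Proposition 2.2].

Simple models violate this hypothesis. Suppose a resource $x_1\in[0,1]$ is bought, and an output $x_2\in[0,1]$ is then sold at unit price subject to $\xi x_2\le x_1$, with $\xi$ uniform on $(0,1)$. The multiplier equals $1/\xi$ whenever $0<x_1<\xi$, and the expected recourse cost $x_1\log x_1-x_1$ is not Lipschitz. Nevertheless, the policy $x_1=1$, $x_2=0$ satisfies the constraint with margin one. The existence of one such policy is the constraint qualification in the duality theory of Rockafellar and Wets [16]. We therefore ask: *how many scenarios are needed when only one strictly feasible policy is known to exist?*

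A direct approach is to tighten the constraints by order $\epsilon$ and penalize violations with a weight of order $1/\epsilon$. The value functions become $O(1/\epsilon)$-Lipschitz. The standard estimate then calls for $\epsilon^{-4}$ steps in each loop, or $\epsilon^{-4(T-1)}$ scenarios in all.

We show that the correct exponent is $2T-1$. For three stages it is $5$, compared with $4$ under the uniform Slater condition and $8$ for the penalty argument. The upper bound is attained by a dynamic switching method with random budgets (DSR), whose analysis runs backward through the stages.

- **Last stage:** A smoothing method is run on a shrinking sequence of dual sets, so that its error is proportional to the size of the multiplier it returns (Lemma 2.4).
- **Intermediate stages:** A switching subgradient method runs until it has met a fixed number of violated constraints. A large multiplier makes the run end early. A small one makes it long, but can be reported rarely. A heavy-tailed budget exploits both facts, so a call draws only $\widetilde O(\epsilon^{-2})$ scenarios of the next stage on average (Lemma 2.5).
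- **First stage:** Only the outermost loop runs at full length. Comparison with a nearly optimal policy bounds the cost, and comparison with the strictly feasible policy bounds the probability of infeasibility (Theorem 2.1).

**Table 1.** Dimension-free complexity for fixed $T$ and fixed problem constants, with $\delta\le\epsilon$. RCR stands for relatively complete recourse.

| Hypothesis | Goal | Method | Scenarios | Updates |
|---|---|---|---|---|
| RCR, bounded multipliers | $\epsilon$-solution | A-DSPD [20] | $O(\epsilon^{-(2T-2)})$ | $O(\epsilon^{-(2T-1)})$ |
| RCR, one strictly feasible policy | $\epsilon$-solution | DSR (Cor. 2.1) | $\widetilde O(\epsilon^{-(2T-1)})$ | $\widetilde O(\epsilon^{-2T})$ |
| | | any (Thm. 3.1(a)) | $\gtrsim\epsilon^{-(2T-1)}$ | |
| One strictly feasible policy | $(\epsilon,\delta)$-strategy | DSR (Thm. 2.1) | $\widetilde O(\delta^{-1}\epsilon^{-(2T-2)})$ | $\widetilde O(\delta^{-1}\epsilon^{-(2T-1)})$ |
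| | | any (Thm. 3.1(b)) | $\gtrsim\delta^{-1}\epsilon^{-(2T-2)}$ | |

The last two rows are related to the scenario approach [3] and to Lauer's dimension-free margin bounds for static problems [6]. Feasibility of sampled solutions without relatively complete recourse was studied by Chen and Luedtke [4] for two stages, and by Liu [7] for chain-constrained domains, including a multi-stage case. Maggioni et al. [9] bound the probability that a scenario path has no feasible completion. Our guarantee covers the cost and the feasibility of nonanticipative decisions together, with no dependence on dimension, and the factor $1/\delta$ appears only once.

DSR builds on several known ideas. Switching between objective and constraint steps is due to Polyak [13], and recovering multipliers from the constraint steps is standard; see [1]. Charging these steps to a margin is the perceptron argument [11]. Random truncation is familiar from unbiased simulation [15], and our budget spreads work evenly over time scales, as universal restart rules do [8]. The new ingredient is an oracle inequality, (2.9) below, that survives the backward recursion without any bound on optimal multipliers.

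**Outline of the paper.** Section 2 presents DSR and its convergence analysis. Section 3 proves the lower bounds, and Section 4 concludes. Two elementary verifications are deferred to Appendix A.

### 1.1 Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\Pi_X$ for projection onto $X$. The vectors $\mathbf e_i$ and $\mathbf 1$ are the $i$-th unit vector and the vector of ones. We set $[s]_+=\max\{s,0\}$ and $[s]_-=\max\{-s,0\}$, and we abbreviate $f_t(x,c_t)$ to $f_t(x)$. The notation $\widetilde O$ hides powers of $\log(1/\epsilon)$ and $\log(1/\delta)$ for fixed $T$. Statements about a fixed history hold outside a null set of histories.

Problem (1.1) has *relatively complete recourse* if, for every history and every $u\in X_{t-1}$, some $x\in X_t$ satisfies $A_tx+B_tu\le b_t$. In that case we use the value functions

$$
V_t(u,\xi_{[t]})=\min\{f_t(x)+v_{t+1}(x,\xi_{[t]}):x\in X_t,\ A_tx+B_tu\le b_t\},\qquad v_t=\mathbb E_{\xi_t\mid\xi_{[t-1]}}[V_t],
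$$

with $v_{T+1}=0$. Following [20], a random $\hat x_1\in X_1$ is an *$\epsilon$-solution* if the expected absolute error of $f_1(\hat x_1)+v_2(\hat x_1)$ and the expected violation of $A_1x_1\le b_1$ are at most $\epsilon$.

## 2 The DSR Algorithm for the Multi-stage Problem

Section 2.1 restates (1.1) in terms of policies. Section 2.2 describes the method used within a stage and proves the two estimates needed for the recursion. Section 2.3 assembles the algorithm and proves its guarantees.

### 2.1 Reformulation in Terms of Policies

A *policy* $\pi$ is a sequence of measurable maps $x_t^\pi=x_t^\pi(\xi_{[t]})\in X_t$, with cost $F(\pi)=\mathbb E\sum_t f_t(x^\pi_t)$. It has *margin* $s\ge0$ if

$$
A_tx_t^\pi+B_tx_{t-1}^\pi-b_t\le-s\mathbf 1\quad\text{almost surely},\qquad t=1,\dots,T.
$$

Let $F^*$ be the infimum of $F$ over policies with margin $0$. Under relatively complete recourse, $F^*$ is the value given by dynamic programming [18, Chapter 3].

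**Assumption 2.1.** There are known constants $\Omega_X,G_f,a,\kappa>0$ and $L_f\ge0$ with the following properties.

(i) Each $X_t$ is nonempty, compact, and convex, with diameter at most $\Omega_X$. Each $f_t$ is measurable, convex and differentiable in $x$, and satisfies $\|\nabla f_t\|\le G_f$ on $X_t$. Its minimum over $X_t$ is integrable. The gradient $\nabla f_T$ is $L_f$-Lipschitz.

(ii) $\|A_t\|\le a$ and $\|B_t\|\le a$ for all $t$.

(iii) Some policy $\pi^0$ has margin $\kappa$.

The algorithm is not given $\pi^0$. Decreasing $\kappa$ if necessary, we assume $\kappa\le a\Omega_X$. Subtracting from each $f_t$ its minimum over $X_t$ changes neither gradients nor optimality gaps, so we also assume

$$
0\le f_t\le R/T\quad\text{on }X_t,\qquad R:=TG_f\Omega_X .
$$

Without relatively complete recourse, a stage may have no feasible decision, and the solution concept must allow for this.

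**Definition 2.1.** A *strategy* is a randomized nonanticipative procedure which, at stage $t$, either plays some $x_t\in X_t$ with $A_tx_t+B_tx_{t-1}\le b_t$ or *fails*. After failing at stage $t$, it pays the maximal cost $R/T$ in each of the stages $t,\dots,T$. It is an *$(\epsilon,\delta)$-strategy* if its expected cost is at most $F^*+\epsilon$ and its failure probability is at most $\delta$. Both are taken over the scenario and the internal randomness.

### 2.2 The Switching Method

#### 2.2.1 Algorithmic Update and Random Budgets

Procedure 1 treats a stage $t<T$ with predecessor decision $u$, where $u=0$ if $t=1$. It has a step size $\eta$, a multiplier scale $W$, and caps $M$ and $N$ on its two kinds of steps.

> **Procedure 1.** $\mathrm{Run}(t,u,\xi_{[t]},K)$
>
> Start from a fixed $x\in X_t$, with $y=0$ and $j=k=0$. While $j<M$ and $k<N$, carry out the first of the following cases that applies.
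>
> 1. *Correction.* If $(A_tx+B_tu-b_t)_i>0$ for some $i$, take the least such $i$ and set
> $$x\leftarrow\Pi_{X_t}(x-\eta WA_t^\top\mathbf e_i),\qquad y\leftarrow y+(W/M)\mathbf e_i,\qquad j\leftarrow j+1.$$
> 2. *Abandonment.* If $k=K$, stop and return the zero vector.
> 3. *Descent.* Set $k\leftarrow k+1$ and $x^k\leftarrow x$. Draw $\xi^k_{t+1}$ given $\xi_{[t]}$, compute $G^k=\mathrm{Oracle}(t+1,x^k,(\xi_{[t]},\xi_{t+1}^k))$, and set
> $$x\leftarrow\Pi_{X_t}\big(x^k-\eta(\nabla f_t(x^k)+G^k)\big).$$
>
> When the loop ends, return $B_t^\top y$.

For $t<T$, the call $\mathrm{Oracle}(t,u,\xi_{[t]})$ draws $U$ uniformly from $(0,1)$ and returns $\mathrm{Run}(t,u,\xi_{[t]},K)$ with $K=\lfloor M/U\rfloor-M$. Thus

$$
\mathbb P(K\ge k)=\frac{M}{M+k},\qquad k=0,1,2,\dots
\tag{2.1}
$$

The oracle of stage $T$ is Procedure 2 below. All draws use fresh randomness. Every oracle output has the form $B_t^\top y$ with $\|y\|_1\le W$, so its norm is at most $aW$.

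A *full run* is a run with $K=\infty$. Let $\tau$ be its number of descent steps and $\widehat G$ its output. A run with budget $K$ follows the full run until descent step $K+1$ is due, so it returns $G=\widehat G$ if $\tau\le K$ and $G=0$ otherwise. By (2.1), every continuous $\varphi$ with $\varphi(0)=0$ satisfies

$$
\mathbb E[\varphi(G)]=\mathbb E\Big[\frac{M}{M+\tau}\,\varphi(\widehat G)\Big].
\tag{2.2}
$$

A switching method ordinarily normalizes its multiplier by the length of the run. Here the random budget performs that normalization in expectation, and most long runs are never completed.

#### 2.2.2 Parameter Settings and One-Step Recursion

Fix $0<\epsilon\le R$ and $0<\delta\le\epsilon/R$. Define

$$
\gamma=\frac{\kappa\epsilon}{2R},\quad \Lambda=\frac{a\Omega_X}{\gamma},\quad \Gamma=\frac{4\epsilon}{\delta},\quad \alpha=\frac{\epsilon}{8T},\quad \ell=\log\frac{100T}{\delta},
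$$

and choose

$$
W=\frac{4\Gamma}{\gamma},\qquad \eta=\frac{\gamma}{6a^2W},\qquad M=\lceil160\,T\Lambda^2\ell\rceil,\qquad N=\Big\lceil\frac{96\,TM}{\delta}\Big\rceil.
\tag{2.3}
$$

Here $\gamma$ is a margin that nearly optimal policies can afford, $\Gamma$ is a price for failure, and $\alpha$ is the unit of error. The analysis also uses $\beta=\alpha/(5R)$ and $H=8\Lambda\Gamma$. The following relations are checked in Appendix A.1.

**Lemma 2.1.** *The parameters satisfy*

(a) $\Gamma\ge4R$, $\ \beta T\le1/2$, *and* $3\Gamma M\le\alpha N$;

(b) $\Omega_X^2/(2\eta)\le\Gamma M$ *and* $\eta G_f^2\le\alpha$;

(c) $aW\Omega_X+\eta a^2W^2\le H$ *and* $(H/\beta)\exp(-\beta\Gamma M/H)\le\alpha M$;

(d) $\mathbb E[\min\{K,N\}]\le M\ell$.

Until Theorem 2.1, fix a number $\rho\ge1$ and a policy $\pi$ with margin $\rho\gamma$. To an output $G$ produced at stage $t$ with predecessor decision $u$, we assign the *score*

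$$
Z=\langle G,u-x^\pi_{t-1}\rangle-\eta\|G\|^2 .
\tag{2.4}
$$

Lemma 2.1(c) gives $|Z|\le H$. The quadratic term is the error that $G$ causes in the descent step of the preceding stage. The next proposition shows that the margin of $\pi$ pays for it.

**Proposition 2.1.** *Consider a full run at stage $t<T$ with $\tau$ descent steps and $j$ corrections. Let $\widehat Z$ be the score of $\widehat G$, and let $Z^k=\langle G^k,x^k-x_t^\pi\rangle-\eta\|G^k\|^2$ be the score of $G^k$. Then*

$$
M\widehat Z\ \ge\ \sum_{k=1}^{\tau}\big(f_t(x^k)-f_t(x_t^\pi)+Z^k-\alpha\big)+3\rho\Gamma j-\Gamma M.
\tag{2.5}
$$

*Proof.* Let $\phi(x)=\|x-x_t^\pi\|^2/(2\eta)$. Since projections are nonexpansive, a step $x^+=\Pi_{X_t}(x-\eta g)$ satisfies

$$
\phi(x)-\phi(x^+)\ge\langle g,x-x^\pi_t\rangle-\tfrac{\eta}{2}\|g\|^2 .
\tag{2.6}
$$

In descent step $k$ we have $g=\nabla f_t(x^k)+G^k$, so $\frac\eta2\|g\|^2\le\alpha+\eta\|G^k\|^2$. By convexity, the right side of (2.6) is at least $f_t(x^k)-f_t(x_t^\pi)+Z^k-\alpha$.

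In a correction, row $i$ is violated at $(u,x)$ and holds with margin $\rho\gamma$ at $(x^\pi_{t-1},x_t^\pi)$. Subtracting the two inequalities gives

$$
\langle A_t^\top\mathbf e_i,x-x_t^\pi\rangle+\langle B_t^\top\mathbf e_i,u-x_{t-1}^\pi\rangle>\rho\gamma .
\tag{2.7}
$$

Here $g=WA_t^\top\mathbf e_i$ and $\frac\eta2\|g\|^2\le\gamma W/12$. Hence the right side of (2.6) is at least

$$
(\rho-\tfrac1{12})\gamma W-W\langle B_t^\top\mathbf e_i,u-x^\pi_{t-1}\rangle .
$$

Now sum over all steps. The total decrease of $\phi$ is at most $\Gamma M$ by Lemma 2.1(b), and the vectors $WB_t^\top\mathbf e_i$ add up to $M\widehat G$. Therefore

$$
M\langle\widehat G,u-x_{t-1}^\pi\rangle\ge\sum_{k=1}^{\tau}\big(f_t(x^k)-f_t(x_t^\pi)+Z^k-\alpha\big)+(\rho-\tfrac1{12})\gamma Wj-\Gamma M .
$$

Since $\|\widehat G\|\le aWj/M$ and $j\le M$, we have $M\eta\|\widehat G\|^2\le\gamma Wj/6$. Subtracting this and using $(\rho-\frac14)\gamma W\ge3\rho\Gamma$ proves (2.5). ∎

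The weight $M/(M+\tau)$ in (2.2) is correlated with the scores $Z^k$, so we cannot simply replace the scores by their conditional means. We use the following Bernstein-type estimate, in which $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_{k-1}]$.

**Lemma 2.2.** *Let $(Z^k)$ be adapted to a filtration $(\mathcal F_k)$, and let $\tau\in\{0,\dots,N\}$ satisfy $\{\tau\ge k\}\in\mathcal F_{k-1}$ for $k\ge1$. Suppose that $|Z^k|\le H$ and $\mathbb E_k[Z^k]_-\le r$ on $\{\tau\ge k\}$, where the expectation applies to the negative part. Put*

$$
S=\sum_{k=1}^\tau\big((1-\beta)\mathbb E_kZ^k-2\beta r-Z^k\big),\qquad D=[S-\Gamma M]_+ .
$$

*Then $\mathbb E D\le\alpha M$.*

*Proof.* Let $s=\beta/H$. We use $e^{-x}\le1-x+x^2$ for $|x|\le1$, together with $(Z^k)^2\le H(Z^k+2[Z^k]_-)$. On $\{\tau\ge k\}$ they give

$$
\mathbb E_ke^{-sZ^k}\le1-s\big((1-\beta)\mathbb E_kZ^k-2\beta r\big)\le\exp\big(-s((1-\beta)\mathbb E_kZ^k-2\beta r)\big).
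$$

Iterated conditioning yields $\mathbb Ee^{sS}\le1$. Since $D\le s^{-1}e^{s(S-\Gamma M)}$, the claim follows from Lemma 2.1(c). ∎

### 2.3 Convergence Analysis of DSR

We first specify the last stage. For fixed $u$ and $\xi_{[T]}$, and for $w>0$, let

$$
\sigma(x)=\Big[\max_i(A_Tx+B_Tu-b_T)_i+\tfrac\gamma2\Big]_+,\qquad Y_w=\{y\ge0:\|y\|_1\le w\},
$$

$$
d(y)=\min_{x\in X_T}\Big\{f_T(x)+\big\langle y,A_Tx+B_Tu-b_T+\tfrac\gamma2\mathbf 1\big\rangle\Big\}.
$$

A point $x\in X_T$ is feasible exactly when $\sigma(x)\le\gamma/2$. Minimizing $f_T+w\sigma$ over $X_T$ is dual to maximizing $d$ over $Y_w$. For this pair we use the following result of Nesterov, specialized to Euclidean prox-functions.

**Lemma 2.3** ([10, Theorem 3]). *After $n\ge1$ iterations, the smoothing method returns $(x,y)\in X_T\times Y_w$ with*

$$
f_T(x)+w\sigma(x)-d(y)\le\frac{2a\Omega_Xw}{n}+\frac{2L_f\Omega_X^2}{n^2}.
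$$

*An iteration uses one gradient of $f_T$ and a constant number of matrix–vector products and projections onto $X_T$ and $Y_w$.*

Let $(x_w,y_w)$ be the pair obtained after $n_w=\lceil48\Lambda+7\Omega_X\sqrt{L_f/(\gamma w)}\,\rceil$ iterations. Then

$$
f_T(x_w)+w\sigma(x_w)-d(y_w)\le\gamma w/12 .
\tag{2.8}
$$

> **Procedure 2.** $\mathrm{Oracle}(T,u,\xi_{[T]})$
>
> For $w=W,W/2,W/4,\dots$, compute $(x_w,y_w)$, and stop as soon as $\|y_w\|_1>w/4$ or $\gamma w\le12\alpha$. Return $B_T^\top y_w$. The *candidate* of the call is the final $x_w$.

> **Algorithm 1.** DSR for Problem (1.1)
>
> For $t=1,\dots,T$, let $\xi_{[t]}$ be the observed history and $u$ the previous decision.
>
> - If $t<T$, perform $\mathrm{Run}(t,u,\xi_{[t]},\infty)$. If $\tau\ge1$, play $x^k$ with $k$ uniform on $\{1,\dots,\tau\}$. Otherwise fail.
> - If $t=T$, perform Procedure 2. Play its candidate if it is feasible. Otherwise fail.

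Descent steps occur only at feasible points, so DSR is a strategy. The uniform choice can be made by reservoir sampling. Each active stage then stores a constant number of vectors besides its data, and the memory is linear in $T$.

Suppose DSR is started at stage $t$ from $(u,\xi_{[t]})$. Let $C_t(u,\xi_{[t]})$ be its expected cost over stages $t,\dots,T$, and let $P_t(u,\xi_{[t]})$ be its failure probability. Set

$$
J_t=\mathbb E\Big[\sum_{s=t}^Tf_s(x_s^\pi)\,\Big|\,\xi_{[t]}\Big],\qquad \Gamma_t=\tfrac12(1-\beta)^{T-t}\,\Gamma,\qquad \epsilon_t=4(T-t+1)\alpha .
$$

Both $C_t$ and $J_t$ lie in $[0,R]$, and $\epsilon_t\le\epsilon/2$. We shall prove that, for every $u$, the score $Z$ of $\mathrm{Oracle}(t,u,\xi_{[t]})$ satisfies

$$
\mathbb EZ\ \ge\ C_t(u,\xi_{[t]})-J_t+\rho\Gamma_tP_t(u,\xi_{[t]})-\rho\epsilon_t,\qquad \mathbb E\big([Z]_-\big)\le R+\rho\epsilon_t .
\tag{2.9}
$$

This property takes the place of the stochastic $\epsilon$-subgradients of [5, 20]. It is tested only against policies with a positive margin, and it includes the second moment of the output. We begin with the last stage.

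**Lemma 2.4.** *Under Assumption 2.1, property (2.9) holds for $t=T$.*

*Proof.* The procedure is deterministic. Let $w$ be its final level, and write $x=x_w$, $y=y_w$, and $G=B_T^\top y$. Evaluating the minimand of $d(y)$ at $x_T^\pi$ gives

$$
d(y)\le f_T(x_T^\pi)+\langle G,u-x^\pi_{T-1}\rangle-(\rho-\tfrac12)\gamma\|y\|_1 .
$$

Moreover, $\eta\|G\|^2\le\eta a^2W\|y\|_1=\gamma\|y\|_1/6$ and $\rho-\frac23\ge\frac\rho3$. With (2.8), we obtain

$$
Z\ge f_T(x)-f_T(x_T^\pi)+w\sigma(x)-\frac{\gamma w}{12}+\frac{\rho\gamma}{3}\|y\|_1 .
\tag{2.10}
$$

Either stopping condition now gives $Z\ge f_T(x)-J_T-\alpha$. This proves the second part of (2.9), and also the first part when $x$ is feasible.

Suppose that $x$ is infeasible, so $\sigma(x)>\gamma/2$. We use the bound

$$
d(y')\le f_T(x')+\|y'\|_1\,\sigma(x'),\qquad x'\in X_T,\ y'\ge0 .
\tag{2.11}
$$

We claim that $w=W$. Otherwise the procedure passed level $2w$, so $\|y_{2w}\|_1\le w/2$. By (2.11) and by (2.8) at level $2w$,

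$$
d(y)\le f_T(x_{2w})+2w\sigma(x_{2w})\le d(y_{2w})+\frac{\gamma w}6\le f_T(x)+\frac w2\sigma(x)+\frac{\gamma w}{6}.
$$

Together with (2.8) at level $w$, this forces $\sigma(x)\le\gamma/2$, a contradiction.

Next, (2.8) and (2.11) give $(W-\|y\|_1)\sigma(x)\le\gamma W/12$, so $\|y\|_1\ge5W/6$. Substituting into (2.10) and using $\gamma W=4\Gamma$ and $\Gamma\ge4R$, we get

$$
Z\ge-R+\tfrac53\Gamma+\tfrac{10}{9}\rho\Gamma\ge R+\rho\Gamma_T .
$$

Since $C_T-J_T\le R$ and $P_T=1$, the first part of (2.9) holds in this case too. ∎

The next lemma moves (2.9) back by one stage.

**Lemma 2.5.** *Let Assumption 2.1 hold and $1\le t<T$. If (2.9) holds at stage $t+1$, then it holds at stage $t$.*

*Proof.* Fix $(u,\xi_{[t]})$. Let $\bar C(x)$, $\bar P(x)$, and $\bar J$ be the expectations of $C_{t+1}(x,\xi_{[t+1]})$, $P_{t+1}(x,\xi_{[t+1]})$, and $J_{t+1}$ given $\xi_{[t]}$. Then $J_t=f_t(x^\pi_t)+\bar J$. For a full run, define

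$$
\Phi(x)=f_t(x)+\bar C(x)-J_t+\rho\Gamma_t\bar P(x),\qquad
\Psi=\begin{cases}\frac1\tau\sum_{k=1}^\tau\Phi(x^k),&\tau\ge1,\\[2pt] \frac{(T-t+1)R}{T}-J_t+\rho\Gamma_t,&\tau=0.\end{cases}
$$

By the definition of Algorithm 1, and since $R+\rho\Gamma_t\le\rho\Gamma$,

$$
\mathbb E\Psi=C_t-J_t+\rho\Gamma_tP_t,\qquad -R\le\Psi\le\rho\Gamma .
\tag{2.12}
$$

Let $\mathcal F_k$ be generated by the first $k$ scenario draws and oracle calls of the run. Corrections are deterministic, so $\mathcal F_{k-1}$ determines whether $\tau\ge k$ and, if so, the point $x^k$. On $\{\tau\ge k\}$, the hypothesis at stage $t+1$ gives

$$
\mathbb E_kZ^k\ge\bar C(x^k)-\bar J+\rho\Gamma_{t+1}\bar P(x^k)-\rho\epsilon_{t+1},\qquad \mathbb E_k\big([Z^k]_-\big)\le r:=2\rho R .
$$

We have $(1-\beta)\Gamma_{t+1}=\Gamma_t$, $\ \bar C-\bar J\le R$, and $\beta R+2\beta r\le\rho\alpha$. It follows that

$$
f_t(x^k)-f_t(x^\pi_t)+(1-\beta)\mathbb E_kZ^k-2\beta r\ \ge\ \Phi(x^k)-\rho(\epsilon_{t+1}+\alpha).
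$$

Take $S$ and $D$ from Lemma 2.2. Inserting the last inequality and $S\le\Gamma M+D$ into (2.5), we obtain

$$
M\widehat Z\ge\tau\Psi-\rho(\epsilon_{t+1}+2\alpha)\tau+(3\rho\Gamma j-2\Gamma M)-D .
\tag{2.13}
$$

A full run ends with $j=M$ or $\tau=N$. In the first case, $3\rho\Gamma j-2\Gamma M\ge\rho\Gamma M$. In the second case, Lemma 2.1(a) gives

$$
3\rho\Gamma j-2\Gamma M\ge\rho\Gamma M-3\rho\Gamma M\ge\rho\Gamma M-\rho\alpha\tau .
$$

By (2.12), this term is at least $M\Psi-\rho\alpha\tau$ in both cases. Dividing (2.13) by $M+\tau$ therefore yields

$$
\frac{M}{M+\tau}\widehat Z\ \ge\ \Psi-\rho(\epsilon_{t+1}+3\alpha)-\frac DM .
\tag{2.14}
$$

Take expectations in (2.14). By (2.2), the left side becomes $\mathbb EZ$. Since $\mathbb ED\le\alpha M$ and $\epsilon_t=\epsilon_{t+1}+4\alpha$, relation (2.12) gives the first part of (2.9).

For the second part, (2.14) and $\Psi\ge-R$ imply

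$$
\frac{M}{M+\tau}[\widehat Z]_-\le R+\rho(\epsilon_{t+1}+3\alpha)+\frac DM .
$$

Applying (2.2) to the negative part of the score finishes the proof. ∎

We can now state the main result. An *update* is a correction, a descent step, or an iteration of the smoothing method.

**Theorem 2.1.** *Let Assumption 2.1 hold, let $0<\epsilon\le R$ and $0<\delta\le\epsilon/R$, and choose the parameters by (2.3).*

(a) *DSR is an $(\epsilon,\delta)$-strategy, and it never fails at the first stage.*

(b) *The expected number of scenarios used to compute any one decision is at most*

$$
\mathcal S:=\frac{194\,T}{\delta}\,\big(161\,T\Lambda^2\big)^{T-1}\,\ell^{\,2T-3},\qquad\text{where }\ \Lambda=\frac{2a\Omega_XR}{\kappa\epsilon}.
$$

(c) *The expected number of updates per decision is $O\big(\mathcal S\,(\Lambda\ell+\Omega_X\sqrt{TL_f/\epsilon}\,)\big)$.*

*Proof.* (a) By Lemmas 2.4 and 2.5, property (2.9) holds at $t=1$. There $Z=0$ because $B_1=0$. The algorithm does not depend on $(\rho,\pi)$, so

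$$
C_1+\rho\Gamma_1P_1\le F(\pi)+\rho\epsilon/2\qquad\text{for every }\rho\ge1\text{ and every }\pi\text{ with margin }\rho\gamma .
\tag{2.15}
$$

Let $\lambda=\epsilon/(2R)$, and let $\pi'$ be any policy with margin $0$. The policy $(1-\lambda)\pi'+\lambda\pi^0$ has margin $\lambda\kappa=\gamma$ and cost at most $F(\pi')+\epsilon/2$. Applying (2.15) to it with $\rho=1$, and taking the infimum over $\pi'$, gives $C_1\le F^*+\epsilon$.

Next apply (2.15) to $\pi^0$ with $\rho=2R/\epsilon$. Since $F(\pi^0)\le R$ and $C_1\ge0$, we get $\Gamma_1P_1\le\epsilon$. As $\Gamma_1\ge(1-\beta T)\Gamma/2\ge\epsilon/\delta$, it follows that $P_1\le\delta$.

A failure at the first stage would mean $\tau=0$ and $j=M$. Then (2.5) would give $0\ge(3\rho-1)\Gamma M$, which is false.

(b) The first decision draws at most $N$ scenarios of stage 2. For $2\le t<T$, each scenario of stage $t$ triggers one oracle call. By Lemma 2.1(d), this call draws at most $M\ell$ scenarios of stage $t+1$ in conditional expectation. The expected number of stage-$t$ scenarios is thus at most $N(M\ell)^{t-2}$, and the total is at most $2N(M\ell)^{T-2}$. This is at most $\mathcal S$, because $N\le97TM/\delta$ and $M\le161T\Lambda^2\ell$. Later decisions involve fewer stages and obey the same bound.

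(c) Each descent step draws one scenario. Each run makes at most $M\le\min\{N,M\ell\}$ corrections, so the count in (b) also bounds the expected number of corrections. A call of Procedure 2 visits $O(\ell)$ levels, all with $\gamma w>6\alpha$. Summing $n_w$ over them gives $O(\Lambda\ell+\Omega_X\sqrt{L_f/\alpha})$ iterations per call. ∎

**Corollary 2.1.** *Suppose in addition that (1.1) has relatively complete recourse, and take $\delta=\epsilon/R$. Then the first decision $\hat x_1$ of DSR satisfies*

$$
A_1\hat x_1\le b_1,\qquad \mathbb E\big[f_1(\hat x_1)+v_2(\hat x_1)\big]\le F^*+\epsilon .
$$

*In particular, it is an $\epsilon$-solution. For fixed $T,a,\Omega_X,G_f,L_f$, it is computed with $\widetilde O(\epsilon^{-1}(\kappa\epsilon)^{-(2T-2)})$ scenarios and $\widetilde O(\epsilon^{-1}(\kappa\epsilon)^{-(2T-1)})$ updates in expectation.*

*Proof.* Every decision $x$ played at stage $t$ is feasible, so $V_t\le f_t(x)+v_{t+1}(x)$. Relatively complete recourse also gives $V_t\le(T-t+1)R/T$, which is the cost of failing. Backward induction now shows that $V_t\le C_t$ for all $t$. Hence $\mathbb E[f_1(\hat x_1)+v_2(\hat x_1)]\le C_1$, and Theorem 2.1 applies. ∎

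**Remark 2.1.** Parts (a) and (b) of Theorem 2.1 extend to nonlinear convex constraints, a direction proposed in [20, Section 5]. Let stage $t$ require $h_t(u,x,\xi_t)\le0$, where $h_t$ is jointly convex in $(u,x)$ and has subgradients $(p_u,p_x)$ with $\|p_u\|,\|p_x\|\le a$. A correction then uses $p_x$ in place of $A_t^\top\mathbf e_i$ and adds $(W/M)p_u$ to the output, and (2.7) follows from the subgradient inequality. Stage $T$ is handled by Procedure 1 with $G^k=0$, and the induction starts from the trivial case $Z=C=J=P=0$ at stage $T+1$. This version also allows nonsmooth stage costs with subgradients bounded by $G_f$.

## 3 Lower Bounds for the Multi-stage Problem

We now show that the extra factor $1/\epsilon$, or $1/\delta$, cannot be removed. Section 3.1 constructs two families of multi-stage linear programs, and Section 3.2 bounds the number of scenarios they require. The algorithm knows the family and has unlimited computing power. It learns about the particular member only by adaptive conditional sampling.

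### 3.1 Construction of the Hard Instances

Fix $0<\kappa\le1/T$ and $0<\delta\le\epsilon\le10^{-T-1}$, and set

$$
m=\Big\lfloor\tfrac1{10}(10^TT\kappa\epsilon)^{-2}\Big\rfloor,\qquad n=10m,\qquad \nu=n^{-1/2}.
$$

Then $m\ge10$ and $T\kappa\epsilon/\nu\le10^{-T}$.

We hide a sign in $n$ other signs by coset coding [12]. Codes of large dual distance play a similar role in lower bounds for property testing [2]. The following standard fact is proved in Appendix A.2.

**Lemma 3.1.** *There are nonempty sets $\mathcal C_{+1},\mathcal C_{-1}\subset\{\pm1\}^n$ such that*

(a) *any $m$ coordinates of a uniformly random element of either set are independent uniform signs;*

(b) *every element of $\mathcal C_{+1}$ differs from every element of $\mathcal C_{-1}$ in more than $m$ coordinates.*

Consider the tree of strings over $\{1,\dots,n\}$ of lengths $1,\dots,T-1$. We give each string $I$ a random label $\theta_I\in\{\pm1\}$. Strings of length one receive independent uniform labels. Given the labels at one level, the vectors of child labels $(\theta_{I,i})_{i=1}^n$ are independent and uniform on $\mathcal C_{\theta_I}$. Strings of length $T-1$ are *leaves*.

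Each labeling defines an instance with parameters $q\in(0,1)$ and $\chi\in\{0,1\}$. Stage $t\ge2$ reveals an independent uniform index $i_t$. We write $I_t=(i_2,\dots,i_t)$, with $I_1$ empty. Stage $T$ also reveals $\omega$, which equals $\theta_{I_T}$ if an independent coin of probability $q$ succeeds, and equals $0$ otherwise.

Let $\mathcal P=\nu\cdot\operatorname{conv}\{(s,z):s=\pm1,\ z\in\mathcal C_s\}$. The decisions are

$$
x_1=(\lambda_1,z_1)\in[0,1]\times[-\nu,\nu]^n,\qquad x_t=(\lambda_t,s_t,z_t)\in[0,1]\times\mathcal P\ \ (1<t<T),\qquad x_T\in[0,1].
$$

The total cost is $\lambda_1+x_T$. The constraints are the redundant rows $\lambda_1\le2$ and $x_T\le2$, together with

$$
\pm(s_t-z_{t-1,i_t})\le T\kappa(\lambda_{t-1}-\lambda_t),\qquad1<t<T,
\tag{3.1}
$$

$$
\nu|\omega|-\omega z_{T-1,i_T}-2\chi\nu x_T\le T\kappa\lambda_{T-1}.
\tag{3.2}
$$

Thus $\lambda_1$ is slack that is bought at the first stage and spent later. The two families are

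$$
\text{Family I: }\ \chi=1,\ q=10^T\epsilon;\qquad\qquad\text{Family II: }\ \chi=0,\ q=10^T\delta .
$$

Assumption 2.1(i)–(ii) holds with $\Omega_X=3$, $G_f=1$, $L_f=0$, and $a=2$. Consider the policy with $z_{t,i}=\nu\theta_{I_t,i}$, $s_t=\nu\theta_{I_t}$, and $x_T=0$. With $\lambda_t=1-(t-1)/T$, it has margin $\kappa$, so (iii) holds. With $\lambda_t=0$, it is feasible and costs nothing, so $F^*=0$.

Family I has relatively complete recourse, since one may take $\lambda_t=0$, $s_t=z_{t-1,i_t}$, and $x_T=1$. Its stage problems are linear programs with $1\le\|A_t\|\le2$. It therefore satisfies every assumption of [20] with absolute constants, except for the multiplier bound.

### 3.2 Scenario Complexity of the Hard Instances

For a strategy and $1\le t<T$, define the mismatch

$$
\Delta_t=\tfrac12\big(1-\theta_{I_{t+1}}z_{t,i_{t+1}}/\nu\big)\in[0,1].
$$

If the strategy has failed by stage $t$, set $\Delta_t=1$ instead. We put $\lambda_1=0$ or $x_T=0$ when these variables are not played. The first lemma shows that a good first decision identifies most of the top labels.

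**Lemma 3.2.** *Fix an instance and a strategy with expected cost at most $\epsilon$. Suppose that the strategy never fails (Family I), or fails with probability at most $\delta$ (Family II). Then $\mathbb E\Delta_1\le1/4$, even if the strategy knows the labels.*

*Proof.* Let $\zeta=T\kappa\lambda_1/(2\nu)$. Since $\mathbb E\lambda_1\le\epsilon$, we have $\mathbb E\zeta\le10^{-T}/2$. For $1<t<T$ and every $(s,z)\in\mathcal P$,

$$
\frac1n\sum_{i=1}^n\frac{1-\theta_{I_t,i}z_i/\nu}{2}\ \ge\ \frac1{10}\cdot\frac{1-\theta_{I_t}s/\nu}{2}.
\tag{3.3}
$$

Indeed, both sides are affine, so it suffices to check the generating points of $\mathcal P$. If $s=\nu\theta_{I_t}$, the right side vanishes. If $s=-\nu\theta_{I_t}$, the inequality follows from Lemma 3.1(b).

Until a failure occurs, (3.1) makes $\lambda_t$ nonincreasing and gives $|s_t-z_{t-1,i_t}|\le2\nu\zeta$. Given everything up to the decision of stage $t$, the mean of $\Delta_t$ is the left side of (3.3). It is therefore at least $(\Delta_{t-1}-\zeta)/10$. After a failure the same bound is trivial. Iterating,

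$$
\mathbb E\Delta_{T-1}\ge10^{2-T}\,\mathbb E\Delta_1-\tfrac19\mathbb E\zeta .
\tag{3.4}
$$

The event $\{\omega\ne0\}$ has probability $q$ and is independent of $(\Delta_{T-1},\zeta)$. On this event, either the strategy fails or (3.2) gives $\Delta_{T-1}-\zeta\le\chi x_T$. Hence, in both families,

$$
q\,\mathbb E[\Delta_{T-1}-\zeta]\le\chi\,\mathbb Ex_T+\mathbb P(\text{failure})\le10^{-T}q .
$$

With (3.4), this yields $10^{2-T}\mathbb E\Delta_1\le10^{-T}+\frac{10}9\mathbb E\zeta\le2\cdot10^{-T}$, so $\mathbb E\Delta_1\le1/50$. ∎

Now consider the scenarios drawn before the first decision. Call a leaf *exposed* if some draw returned it with $\omega\ne0$. Call any other string *exposed* if more than $m$ of its children are exposed.

**Lemma 3.3.** *Let the labels be random as above. Conditionally on these draws and the internal randomness of the algorithm, every unexposed string of length one has a uniform label.*

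*Proof.* First fix a set $L$ of leaves, and define exposure as if exactly these leaves were exposed. We claim that, for an unexposed string $I$, the labels of the leaves of $L$ in its subtree have the same law given $\theta_I=1$ as given $\theta_I=-1$.

For a leaf $I$ there are no such labels. Otherwise, condition on the labels of the children of $I$. Their subtrees are then independent, and the law of each depends only on the label of its root. By induction, the $L$-labels in the subtree of an unexposed child do not depend on that label either. There are at most $m$ exposed children, and by Lemma 3.1(a) the joint law of their labels does not depend on $\theta_I$. This proves the claim. Since the top subtrees are independent, an unexposed top label is independent of $(\theta_I)_{I\in L}$.

Now fix the internal randomness and a complete record of draws, and let $L$ be its set of exposed leaves. Given the labels, the probability of this record is a factor independent of the labels, times the indicator that $(\theta_I)_{I\in L}$ equals the observed values. The posterior is thus the prior conditioned on $(\theta_I)_{I\in L}$, and the lemma follows. ∎

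**Theorem 3.1.** *For every $T\ge2$ there is $c(T)>0$ such that the following holds whenever $0<\kappa\le1/T$ and $0<\delta\le\epsilon\le10^{-T-1}$.*

(a) *An algorithm that returns an $\epsilon$-solution for every member of Family I draws, on some member, at least $c(T)\,\epsilon^{-1}(\kappa\epsilon)^{-(2T-2)}$ scenarios in expectation.*

(b) *An algorithm that is an $(\epsilon,\delta)$-strategy for every member of Family II draws, on some member, at least $c(T)\,\delta^{-1}(\kappa\epsilon)^{-(2T-2)}$ scenarios in expectation before its first decision.*

*Proof.* In case (a), follow the returned decision by optimal recourse. This gives a strategy that never fails and has expected cost at most $\epsilon$. In both cases, Lemma 3.2 gives $\mathbb E\Delta_1\le1/4$ on every instance, and hence also for random labels.

Let $E$ be the number of exposed strings of length one. By Lemma 3.3,

$$
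\mathbb E\Delta_1\ge\tfrac12\big(1-\mathbb E[E]/n\big),
$$

so $\mathbb E[E]\ge n/2=5m$. The subtree of each such string contains at least $m^{T-2}$ exposed leaves.

Let $\mathcal N$ be the number of stage-$T$ draws made before the first decision. Each has $\omega\neq0$ with conditional probability $q$, so the expected number of exposed leaves is at most $q\,\mathbb E\mathcal N$. Therefore

$$
\mathbb E\mathcal N\ge\frac{5m^{T-1}}{q}.
$$

This holds on average over the labelings, and hence for at least one of them. Since $m\ge(10^TT\kappa\epsilon)^{-2}/20$, both claims follow with $c(T)=5\cdot10^{-T}(20\cdot10^{2T}T^2)^{1-T}$. ∎

For these families $R=3T$. Corollary 2.1 matches part (a), and Theorem 2.1 with failure probability $\delta/R$ matches part (b). The remaining gap is a constant depending on $T$, times $\log^{2T-3}(1/\epsilon)$ or $\log^{2T-3}(1/\delta)$ respectively. Letting $\kappa\downarrow0$ in part (a) also shows that relatively complete recourse alone admits no dimension-free scenario bound.

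## 4 Conclusions

We have determined, up to logarithmic factors, the dimension-free scenario complexity of multi-stage convex programs that have one strictly feasible policy. Compared with the bound known for uniformly bounded multipliers, it is larger by a single factor $1/\epsilon$, however many stages have unbounded multipliers. Without relatively complete recourse, exact feasibility with probability $1-\delta$ costs a single factor $1/\delta$ instead.

The results are theoretical, and we have not optimized the constants or their dependence on $T$. We do not know whether a logarithmic factor is necessary, or whether the bound of $\widetilde O(\epsilon^{-2T})$ updates is optimal.

## A Deferred Proofs

### A.1 Proof of Lemma 2.1

Since $\kappa\le a\Omega_X$, we have $\Lambda\ge2R/\epsilon\ge2$. The definitions also give

$$
\frac\Gamma\alpha=\frac{32T}{\delta},\qquad \beta=\frac{\epsilon}{40TR},\qquad \eta=\frac{\Omega_X^2}{24\Lambda^2\Gamma}.
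$$

(a) The three inequalities follow from $\delta\le\epsilon/R$, from $\epsilon\le R$, and from the definition of $N$, respectively.

(b) We have $\Omega_X^2/(2\eta)=12\Lambda^2\Gamma\le\Gamma M$ and

$$
\eta G_f^2=\frac{R^2}{24T^2\Lambda^2\Gamma}\le\frac{\epsilon^2}{96T^2\Gamma}\le\alpha .
$$

(c) First, $aW\Omega_X+\eta a^2W^2=4\Lambda\Gamma+\frac23\Gamma\le H$. Next, put $p=\beta\Gamma M/H=\beta M/(8\Lambda)$. Then $p\ge\Lambda\epsilon\ell/(2R)\ge\ell\ge1$, and so

$$
\frac H\beta e^{-p}=\Gamma M\,\frac{e^{-p}}{p}\le\frac{\Gamma M\delta}{100T}\le\alpha M .
$$

(d) By (2.1),

$$
\mathbb E[\min\{K,N\}]=\sum_{k=1}^N\frac{M}{M+k}\le M\log\Big(1+\frac NM\Big)\le M\log\frac{98T}{\delta}\le M\ell .\qquad∎
$$

### A.2 Proof of Lemma 3.1

We use the Gilbert–Varshamov counting argument. The binary entropy of $1/10$ is less than $0.47$, so a Hamming ball of radius $m$ in $\mathbb F_2^n$ has fewer than $2^{0.47n}$ points.

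A fixed nonzero vector lies in the kernel of a uniformly random $(n/2)\times n$ binary matrix with probability $2^{-n/2}$. By the union bound, some such matrix has no nonzero kernel vector of weight at most $m$. Any $m$ of its columns are then linearly independent. Let $\mathcal C$ be its row space. Any $m$ coordinates of a uniform element of $\mathcal C$, or of a coset of $\mathcal C$, are independent and uniform.

Since $|\mathcal C|\le2^{n/2}$, the balls of radius $m$ around the points of $\mathcal C$ cover fewer than $2^n$ points. Choose an uncovered point $z$. By linearity, every point of $\mathcal C$ is at distance more than $m$ from every point of $z+\mathcal C$. Mapping bits to signs turns these two sets into $\mathcal C_{+1}$ and $\mathcal C_{-1}$. ∎
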